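# Approximating the nondominated set of convexlike multiobjective problems in Hausdorff distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many points are needed to approximate the nondominated set of a convexlike problem, rather than its upper image, within Hausdorff distance $\epsilon$. The number $p$ of objectives is fixed, the nondominated set lies in the unit cube, and the bounds concern the worst case. For two objectives, the nondominated set of an inner approximation spanned by $O(\epsilon^{-1/2})$ nondominated points is known to suffice. We prove the corresponding statement for three objectives, with the optimal number $O(\epsilon^{-1})$ of points. For $p\ge4$, any union of polytopes needs order $\epsilon^{-(p-1)}$ vertices, as many as for nonconvex problems, and an inner approximation spanned by nondominated points needs at least order $\epsilon^{-p}$ points. We also find the order of the metric entropy of these nondominated sets for every $p\ge 2$.

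**Keywords:** Multiobjective optimization, nondominated set, inner approximation, Hausdorff distance, metric entropy.

**MSC(2020):** Primary: 90C29; Secondary: 52A27, 41A46.

## 1. Introduction

A multiobjective programming problem (MOP) usually has infinitely many nondominated points, so a decision maker is shown a finite description of them. Many methods obtain this description from the upper image $\mathcal P=\mathcal Y+\mathbb R^p_{\geqq}$, where $\mathcal Y$ is the set of attainable objective vectors.

Benson's algorithm [4] computes $\mathcal P$ for linear problems. Ehrgott et al. [8] and Löhne et al. [13] approximate it for convex problems. By the results of Dudley [7] and of Bronshtein and Ivanov [6], $O(\epsilon^{-(p-1)/2})$ facets or vertices approximate a convex body within $\epsilon$. Algorithms for MOPs with this rate are analysed in [2, 11]; see also [1].

These bounds concern $\mathcal P$ and not its nondominated set $\mathcal P_N$. The latter can change abruptly under a small perturbation of $\mathcal P$. This is a known reason for working with the upper image [14], and conditions for stability have been studied, for instance in [15]. One can always represent a bounded $\mathcal P_N$ by a list of points with small coverage error [17], but this takes order $\epsilon^{-(p-1)}$ points and makes no use of convexity.

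Shafiei [18] extends Benson's algorithm to convexlike problems and makes two observations on biobjective problems (BOPs). First, the set $\mathcal I$ of generated points consists of nondominated points. Second, after the two lexicographic optima are added, the nondominated set $\mathcal P^i_N$ of the inner approximation $\mathcal P^i=\operatorname{conv}\mathcal I+\mathbb R^2_{\geqq}$ is close to $\mathcal P_N$ *in distance*. A counterexample to the first observation for $p=3$ is given in [18].

We ask what becomes of the second observation. If the points may be chosen as well as possible, can $\mathcal P_N$ be approximated with as few points as $\mathcal P$? The answer is yes for three objectives and no for four or more. Table 1 gives the worst-case orders for fixed $p$, convex $\mathcal P$ and $\mathcal P_N\subseteq[0,1]^p$.

Table 1. Cost of approximating $\mathcal P_N$ within Hausdorff distance $\epsilon$

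| | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| Points of $\mathcal I\subseteq\mathcal P_N$, when $\mathcal P^i_N$ is used | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | at least $\epsilon^{-p}$ |
| Vertices of an arbitrary union of polytopes | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-(p-1)}$ |
| Bits of an arbitrary description | $\epsilon^{-1/2}$ | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-(p-1)}$ |

The column $p=2$ follows readily from [18] and classical results. To our knowledge, the upper bounds and the entropy for $p=3$, and the lower bounds for $p\ge4$, are new. The latter hold already for linear problems. They show that, from four objectives on, convexity saves nothing in order, and that taking the convex hull of nondominated points is even more costly than listing points. We count points, not scalarizations. The exact value of the upper right entry, including its finiteness, is left open.

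The paper has the following structure. Notation is fixed in Section 2, and the biobjective case is recalled in Section 3. Three objectives are treated in Section 4, and four or more in Section 5. Section 6 concerns metric entropy. An example is given in Section 7.

## 2. Preliminaries

Let $p\ge2$. We write $x\leqq y$ and $x<y$ for componentwise inequalities, and say that $x$ dominates $y$ if $x\leqq y$ and $x\ne y$. The nondominated set of $A$ is $A_N$. The vector of ones is $e$ and the unit vectors are $e_i$. Distances and lengths, including the Hausdorff distance $d_H$, refer to the maximum norm $\|\cdot\|$. The constants in $O(\cdot)$ and $\asymp$, and the constants $c_p>0$, depend only on $p$. The number $\epsilon>0$ is always sufficiently small.

Consider the problem
$$\text{(P)}\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. } x\in\mathcal X,$$
and put $\mathcal Y=f(\mathcal X)$ and $\mathcal P=\mathcal Y+\mathbb R^p_{\geqq}$. We call (P) convexlike if $\mathcal P$ is convex; compare [18, Proposition 5.1]. As in [18], we assume that $\mathcal P$ is closed and that the ideal point $z^{ideal}$ exists. Then $\mathcal Y_N=\mathcal P_N$ and $\mathcal P=\mathcal P_N+\mathbb R^p_{\geqq}$, and $\operatorname{bd}\mathcal P$ is the set of weakly nondominated points of $\mathcal P$.

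Let $\mathcal C_p$ be the class of all such nonempty convex sets $\mathcal P$ with $\mathcal P_N\subseteq[0,1]^p$. For $\mathcal P,\mathcal P'\in\mathcal C_p$, the inequality $d_H(\mathcal P,\mathcal P')\le\delta$ means that $\mathcal P+\delta e\subseteq\mathcal P'$ and $\mathcal P'+\delta e\subseteq\mathcal P$. In this case
$$y\in\operatorname{bd}\mathcal P\ \Longrightarrow\ y+ze\in\operatorname{bd}\mathcal P'\ \text{ for some } z \text{ with } |z|\le\delta. \tag{2.1}$$

A *polyhedral set spanned by* a finite set $\mathcal I$ is a union of polytopes with vertices in $\mathcal I$. We use three measures of cost.

- $N(\mathcal P,\epsilon)$ is the least size of a set $\mathcal I\subseteq\mathbb R^p$ spanning a polyhedral set $W$ with $d_H(W,\mathcal P_N)\le\epsilon$.
- $N^i(\mathcal P,\epsilon)$ is the least size of a finite set $\mathcal I\subseteq\mathcal P_N$ with $d_H(\mathcal P^i_N,\mathcal P_N)\le\epsilon$, where $\mathcal P^i=\operatorname{conv}\mathcal I+\mathbb R^p_{\geqq}$. It is $\infty$ if there is no such set.
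- $H_p(\epsilon)$ is the binary logarithm of the least number of sets such that every $\mathcal P_N$, $\mathcal P\in\mathcal C_p$, is within Hausdorff distance $\epsilon$ of one of them. This is the metric entropy.

The suprema of the first two over $\mathcal C_p$ are $N_p(\epsilon)$ and $N^i_p(\epsilon)$.

We need the following known results.

**(F1)** A convex body in $[0,2]^p$ contains a polytope with $O(\delta^{-(p-1)/2})$ vertices at Hausdorff distance at most $\delta$ [6]. The family of these bodies has metric entropy $O(\delta^{-(p-1)/2})$ [5].

**(F2)** A point of a polytope is nondominated if and only if it minimizes over the polytope a linear form with strictly positive coefficients [3, 10].

**(F3)** The nondominated set of a compact convex set is connected [16].

**(F4)** The $1$-Lipschitz functions from $[-1,1]^{p-1}$ to $[0,1]$ have metric entropy $O(\delta^{-(p-1)})$ in the uniform norm [12].

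By (F2), $\mathcal P^i_N$ is a union of faces of $\operatorname{conv}\mathcal I$, so $N_p\le N^i_p$. Apply (F1) to $\mathcal P\cap[0,2]^p$ and replace each vertex by a nondominated point below it. This gives a set $\mathcal I_0$ with
$$\mathcal I_0\subseteq\mathcal P_N,\qquad \mathcal P+\delta e\subseteq\operatorname{conv}\mathcal I_0+\mathbb R^p_{\geqq}, \tag{2.2}$$
and $|\mathcal I_0|=O(\delta^{-(p-1)/2})$.

The next proposition records the standard bounds.

**Proposition 2.1.** *The following statements hold.*

1. $N_p(\epsilon)\ge c_p\epsilon^{-(p-1)/2}$.
2. *Every nonempty set $A\subseteq[0,1]^p$ with $A=A_N$ is within Hausdorff distance $\epsilon$ of a subset of size $O(\epsilon^{-(p-1)})$. The family of all these sets has metric entropy $O(\epsilon^{-(p-1)})$.*

*Proof.* 1. Let $\mathcal Y$ be the Euclidean unit ball centred at $e$, and let $W$ be a polyhedral set within $\epsilon$ of $\mathcal Y_N$. For every Euclidean unit vector $\lambda\geqq0$, some vertex $v$ of a polytope of $W$ satisfies $\lambda^T(e-v)\ge1-\sqrt p\,\epsilon$. Since $\|e-v\|_2\le1+\sqrt p\,\epsilon$, we get $\|e-\lambda-v\|_2^2=O(\epsilon)$. Hence balls of radius $O(\sqrt\epsilon)$ about the vertices cover the $(p-1)$-dimensional spherical piece $\mathcal Y_N$.

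2. Put $u(y)=(y_i-y_p)_{i<p}$. If $y,y'\in A$ and $y_p>y'_p$, then $y_i\le y_i'$ for some $i$. It follows that $|y_p-y'_p|\le\|u(y)-u(y')\|$ and $\|y-y'\|\le2\|u(y)-u(y')\|$ on $A$. For the first claim, choose one point of $A$ for each cell of an $\epsilon/2$-grid that meets $u(A)$.

Moreover, $y_p=g_A(u(y))$ on $A$, where $g_A$ extends to a function as in (F4). If $g_A$ and $g_{A'}$ differ by at most $\epsilon$, and $u(A)$ and $u(A')$ meet the same cells, then $d_H(A,A')\le3\epsilon$. This gives the second claim. □

## 3. Inner approximation in BOPs

In this section, we restate the observations of [18, Section 6] in a form that is needed later.

Let $Q\in\mathcal C_2$ and $s(y)=y_1-y_2$. For each $s\in\mathbb R$ there is a unique $w(s)\in\operatorname{bd}Q$ with $w_1(s)-w_2(s)=s$. It is the lowest point of $Q$ on that line. No two boundary points are strictly ordered, so $w_1$ is nondecreasing and $w_2$ is nonincreasing. In particular $w$ is $1$-Lipschitz. We also have
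$$a\in\operatorname{bd}Q,\quad v\in Q,\quad v_1\le a_1,\quad v_2<a_2\ \Longrightarrow\ v_1=a_1=z_1^{ideal}. \tag{3.1}$$
Indeed, a supporting normal $\lambda\geqq0$ at $a$ must then have $\lambda_2=0$. The same holds with the indices exchanged. This is the fact behind [18, Theorem 6.1]. It shows that $Q_N$ is the arc of $w$ between the two lexicographic minima of $Q$.

**Proposition 3.1.** $N_2(\epsilon)\asymp N_2^i(\epsilon)\asymp\epsilon^{-1/2}$.

*Proof.* Add the two lexicographic minima to the set $\mathcal I_0$ of (2.2), with $\delta=\epsilon$. Then $\mathcal P_N$ and $\mathcal P^i_N$ are arcs over the same interval of values of $s$, and (2.1) gives $d_H(\mathcal P^i_N,\mathcal P_N)\le\epsilon$. The lower bound is in Proposition 2.1. □

## 4. Problems with three objectives

For $p=3$ the lexicographic minima no longer suffice; see Section 7. We replace them by points of three sets which we call rims.

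**4.1. The rims.** Let $\mathcal P\in\mathcal C_3$ and let $\pi_k$ delete the $k$-th coordinate. Then $\pi_k\mathcal P\in\mathcal C_2$. The $k$-th *rim* is
$$R_k(\mathcal P)=\{y\in\mathcal P_N:\pi_ky\in\operatorname{bd}\pi_k\mathcal P\}.$$
Equivalently, it consists of the nondominated points that have a supporting normal $\lambda$ with $\lambda_k=0$. Subproblems with one objective deleted are used in a similar way in [9] to compute the nadir point.

We state two lemmas for $k=3$ and write $\pi=\pi_3$. Let $w$ parametrize $\operatorname{bd}\pi\mathcal P$ as in Section 3, and put
$$h(s)=\min\{h:(w(s),h)\in\mathcal P\},\qquad r(s)=(w(s),h(s)).$$
The function $h$ need not be continuous. Let $u^-$ and $u^+$ be the lexicographic minima of $\mathcal P$ for the orders $(1,3,2)$ and $(2,3,1)$. They lie in $R_3(\mathcal P)$. Put $s^\pm=s(u^\pm)$.

**Lemma 4.1.** *The following statements hold.*

1. $R_3(\mathcal P)=\{r(s):s^-\le s\le s^+\}$.
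2. *Let $y\in\mathcal P_N$, let $s^*$ be the point of $[s^-,s^+]$ nearest to $s(y)$, and put $\bar y=r(s^*)$. Then $\pi\bar y\leqq\pi y$ and $\bar y_3\ge y_3$. If some $a\in R_3(\mathcal P)$ satisfies $\pi a\geqq\pi y-\alpha e$, then $\|\pi\bar y-\pi y\|\le\alpha$.*

*Proof.* 1. Let $y\in R_3(\mathcal P)$. Then $y=r(s(y))$. Suppose that $s(y)<s^-$. Since $y_1\ge u_1^-$, we have $y_2>u_2^-$, and (3.1) gives $y_1=u_1^-$. Hence $y_3\ge u_3^-$, and $u^-$ dominates $y$. This contradiction shows $s(y)\ge s^-$. Similarly $s(y)\le s^+$.

Conversely, let $s^-\le s\le s^+$ and suppose that $v\in\mathcal P$ dominates $r(s)$. The definition of $h$ gives $v_3=h(s)$, so by symmetry we may assume $v_2<w_2(s)$. By (3.1), $v_1=w_1(s)=u_1^-$. Also $u_2^-\ge w_2(s)>v_2$. Since $u^-$ is nondominated, $u_3^-<v_3$. Thus a point $x\ne v$ of $[v,u^-]$ close to $v$ satisfies $\pi x\leqq w(s)$ and $x_3<h(s)$, which is impossible.

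2. If $s^*=s(y)$, then $\pi y-\pi\bar y=\beta e$ with $\beta\ge0$. The inequality $\beta>\alpha$ would give $\pi\bar y<\pi a$, contrary to $a\in R_3(\mathcal P)$.

If $s(y)<s^-$, then $\bar y=u^-$ and $0\le y_1-u_1^-<y_2-u_2^-$. By part 1 and monotonicity, $u_2^-\ge a_2\ge y_2-\alpha$. The case $s(y)>s^+$ is symmetric.

In every case $\pi\bar y\leqq\pi y$. As $y$ is nondominated, $\bar y_3\ge y_3$. □

**Lemma 4.2.** *Let $a,b\in R_3(\mathcal P)$ and $a_3\le h\le b_3$. There is $v\in\mathcal P_N$ with $v_3=h$ such that $v_i$ lies between $a_i$ and $b_i$ for $i=1,2$.*

*Proof.* The set $D=\{y\in\mathcal P:y_i\le\max(a_i,b_i),\ i=1,2,3\}$ is compact and convex, and $D_N=D\cap\mathcal P_N$ contains $a$ and $b$. By (F3) there is $v\in D_N$ with $v_3=h$.

Suppose that $v_2<\min(a_2,b_2)$. Apply (3.1) to $\pi v$ and to whichever of $\pi a,\pi b$ has the larger first coordinate. We get $v_1=a_1=b_1=z_1^{ideal}$, so $v$ dominates $b$. This is a contradiction. The first coordinate is treated in the same way. □

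**4.2. A stability theorem.** We now show that the upper image and the local maximal heights of the rims determine the nondominated set, up to a proportional error.

**Theorem 4.3.** *Let $\mathcal P,\mathcal P'\in\mathcal C_3$ and $d_H(\mathcal P,\mathcal P')\le\delta$. Suppose that for each $k$ and each $a\in R_k(\mathcal P)$ there is $a'\in R_k(\mathcal P')$ with*
$$\|\pi_ka'-\pi_ka\|\le\delta,\qquad a'_k\ge a_k-\delta, \tag{4.1}$$
*and that the same holds with $\mathcal P$ and $\mathcal P'$ exchanged. Then $d_H(\mathcal P_N,\mathcal P'_N)\le5\delta$.*

*Proof.* By symmetry, it suffices to find a point of $\mathcal P'_N$ within $5\delta$ of a given $y\in\mathcal P_N$. Take $y'=y+ze\in\operatorname{bd}\mathcal P'$ with $|z|\le\delta$, and $a'\in\mathcal P'_N$ with $a'\leqq y'$. If $a'=y'$, we are done.

Otherwise let $M=\{k:a'_k<y'_k\}$. A supporting normal $\lambda$ of $\mathcal P'$ at $y'$ vanishes on $M$ and also supports $\mathcal P'$ at $a'$. Hence $|M|\le2$, and $a'\in R_k(\mathcal P')$ for $k\in M$. We claim that
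$$\|\pi_ka'-\pi_ky\|\le3\delta\quad\text{for some }k\in M. \tag{4.2}$$

This is clear if $|M|=1$. Otherwise we may assume $M=\{2,3\}$. Then $\lambda$ is a multiple of $e_1$, so $a'_1=y'_1$ is the least first coordinate in $\mathcal P'$. Let $u\in\mathcal P_N$ have the least first coordinate in $\mathcal P$. Then $u\in R_2(\mathcal P)\cap R_3(\mathcal P)$ and
$$y_1\ge u_1\ge a'_1-\delta\ge y_1-2\delta.$$
Since $y$ is nondominated, $u_2\ge y_2$ or $u_3\ge y_3$. By symmetry, assume the former. Lemma 4.1 with $a=u$ and $\alpha=2\delta$, followed by (4.1), gives $x'\in R_3(\mathcal P')$ with
$$x'_2\ge y_2-3\delta,\qquad x'_3\ge y_3-\delta.$$
Since $a'_1\le x'_1$ and $x'$ is nondominated, $a'_2\ge x'_2$ or $a'_3\ge x'_3$. Recall that $a'\leqq y+\delta e$. Thus (4.2) holds with $k=3$ in the first case and with $k=2$ in the second.

Now renumber so that $k=3$ in (4.2). The hypothesis gives $a\in R_3(\mathcal P)$ with $\|\pi a-\pi y\|\le4\delta$. Lemma 4.1 with $\alpha=4\delta$, followed by (4.1), gives $b'\in R_3(\mathcal P')$ with
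$$\|\pi b'-\pi y\|\le5\delta,\qquad b'_3\ge y_3-\delta.$$
Since $a'_3\le y_3+\delta$, some $h$ between $a'_3$ and $b'_3$ satisfies $|h-y_3|\le\delta$. Lemma 4.2, applied to $a'$ and $b'$ in $\mathcal P'$, gives the required point. □

**4.3. Constructing the inner approximation.** The next theorem repairs any given inner approximation spanned by nondominated points.

**Theorem 4.4.** *Let $\mathcal P\in\mathcal C_3$ and let a finite set $\mathcal I_0$ satisfy (2.2). One can add at most $12/\delta+9$ nondominated points to $\mathcal I_0$ so that the resulting inner approximation satisfies $d_H(\mathcal P^i_N,\mathcal P_N)\le5\delta$. Consequently,*
$$N_3(\epsilon)\asymp N^i_3(\epsilon)\asymp\epsilon^{-1}.$$

*Proof.* Divide $[s^-,s^+]\subseteq[-1,1]$ into at most $\lceil2/\delta\rceil$ closed intervals of length at most $\delta$. Add $r(s)$ for every division point $s$, including $s^\pm$. For each interval $J$, add also a point $r(s_J)$ with $s_J\in J$ and $h(s_J)\ge\sup_Jh-\delta$. Do the same for the other two rims. At most $3(2\lceil2/\delta\rceil+1)\le12/\delta+9$ points are added.

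Let $\mathcal I$ be the resulting set and put $\mathcal P'=\mathcal P^i$. Then $\mathcal P'\in\mathcal C_3$ and $d_H(\mathcal P,\mathcal P')\le\delta$. We check the hypothesis of Theorem 4.3 for $k=3$.

Since $\mathcal P'\subseteq\mathcal P$, we have $\mathcal I\cap R_3(\mathcal P)\subseteq R_3(\mathcal P')$. So for $a=r(s)$ with $s\in J$, the point $a'=r(s_J)$ satisfies (4.1).

For the opposite direction, note that $u^\pm$ are also the lexicographic minima of $\mathcal P'$. Hence $R_3(\mathcal P')$ has the same parameter interval $[s^-,s^+]$. The parametrization $w'$ of $\operatorname{bd}\pi\mathcal P'$ agrees with $w$ at the division points.

Let $a'\in R_3(\mathcal P')$, and let $H$ be a supporting plane of $\mathcal P'$ at $a'$ with normal $(\lambda_1,\lambda_2,0)$. Then $a'\in\operatorname{conv}(\mathcal I\cap H)$, and $(s(y),y_3)$ are affine coordinates on $H$. The point $a'$ and all points of $\mathcal I\cap H$ are nondominated in $\mathcal P'$. In these coordinates they therefore lie on the lower boundary of $\operatorname{conv}(\mathcal I\cap H)$. Thus $a'\in[v,v']$, where $v,v'\in\mathcal I\cap H\subseteq R_3(\mathcal P')$ are equal or consecutive in the order of $s$.

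No division point $s$ lies strictly between $s(v)$ and $s(v')$. Otherwise $w(s)=w'(s)$ would lie on the segment $[\pi v,\pi v']\subseteq\operatorname{bd}\pi\mathcal P'$, and $r(s)$ would be a point of $\mathcal I\cap H$ between $v$ and $v'$. Hence $s(v)$, $s(v')$ and $s(a')$ belong to one interval $J$.

We may assume $v_3\ge a'_3$. Put $a=r(s(v))$. Since $v\in\mathcal P_N$, Lemma 4.1 gives $a_3\ge v_3\ge a'_3$. By monotonicity of $w$ and $w'$, both $\pi a$ and $\pi a'$ lie in the rectangle spanned by the values of $w$ at the ends of $J$. Its sides are at most $\delta$. This is the required condition, and Theorem 4.3 applies.

The last assertion follows by taking $\delta=\epsilon/5$ and $|\mathcal I_0|=O(1/\delta)$, together with Proposition 2.1. □

Choosing $s_J$ amounts to maximizing an objective over part of the nondominated set. We do not claim that this can be done with few scalarizations.

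## 5. Problems with four or more objectives

In this section, we construct linear problems whose nondominated sets have very many isolated tips. Put $m=p-2$ and write $y=(y_1,y_2,q(y))$ with $q(y)\in\mathbb R^m$. Subsection 5.1 is valid for all $m\ge1$.

**5.1. Constructing a nondominated set.** Let
$$c(t)=(t^2,(1-t)^2),\qquad t(y)=\tfrac12(1+y_1-y_2).$$
Then $t(y)=t$ at every point $y=(c(t),q)$. Up to a positive factor and an additive constant, the linear forms with strictly positive coefficients are
$$
\begin{aligned}
F_{\sigma,\mu}(y)&=(1-\sigma)y_1+\sigma y_2-\sigma(1-\sigma)+\mu^Tq(y)\\
&=(t(y)-\sigma)^2+\big(y_1-t(y)^2\big)+\mu^Tq(y),
\end{aligned}\tag{5.1}
$$
where $0<\sigma<1$ and $\mu>0$. The concave function $y_1-t(y)^2$ vanishes at the points $(c(t),q)$, so it is nonnegative on their convex hull.

An *increasing path* is a polygonal path $\gamma\subseteq[0,1]^m$ with vertices $0=q^0<q^1<\dots<q^\nu$. Choose $K\ge1$ such that $q^i-q^{i-1}\leqq K(q^j-q^{j-1})$ for all $i,j$. Given an interval $J=[\tau-\rho,\tau+\rho]\subset(0,1)$ with $\rho>0$, the *block* $(\gamma,J)$ consists of the points
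$$\big(c(\tau\pm\rho_j),\,q^j\big),\qquad \rho_j=\rho(K+2)^{-j},\quad j=0,\dots,\nu.$$
We call $j$ the *level* of these two points. The fast decrease of $\rho_j$ prevents nondominated faces from cutting the corners of $\gamma$.

**Lemma 5.1.** *Let $E$ be a finite union of blocks with pairwise disjoint intervals, and let $\mathcal P=\operatorname{conv}E+\mathbb R^p_{\geqq}$. Then $\mathcal P\in\mathcal C_p$, and the following statements hold.*

1. $E\subseteq\mathcal P_N$.
2. *If $y\in\mathcal P_N$ and $q(y)\ne0$, there is a block $(\gamma,J)$ with $t(y)\in J$ and $q(y)\in\gamma$. Moreover, $y$ minimizes over $\mathcal P$ some $F_{\sigma,\mu}$ with $\sigma\in J$ and $F_{\sigma,\mu}(y)\le\rho^2$, where $2\rho$ is the length of $J$.*

*Proof.* We have $\mathcal P_N\subseteq\operatorname{conv}E\subseteq[0,1]^p$. The points of $E$ have distinct values of $t$. So each $y\in E$ minimizes $F_{t(y),\mu}$ for small $\mu$, which proves 1.

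To prove 2, use (F2) to choose $F=F_{\sigma,\mu}$ minimized at $y$. Then $y$ is a convex combination of minimizers in $E$. Among all minimizers in $E$, take one of greatest level $j$, and let $(\gamma,J)$ be its block. Since $q(y)\ne0$, we have $j\ge1$.

If $|\sigma-\tau|\ge\rho_{j-1}$, one of the two points of level $j-1$ would have a smaller value of $F$. Hence $|\sigma-\tau|<\rho_{j-1}$. Comparing with the nearer of those two points gives
$$\mu^Tq^j\le\min F\le\rho_{j-1}^2+\mu^Tq^{j-1}. \tag{5.2}$$
In particular, $\mu^T(q^i-q^{i-1})\le K\rho_{j-1}^2$ for all $i$. At a point of this block of level $j-1-d$, with $d\ge1$, we therefore have
$$F\ge\big((K+2)^d-1\big)^2\rho_{j-1}^2+\mu^Tq^{j-1}-Kd\rho_{j-1}^2>\rho_{j-1}^2+\mu^Tq^{j-1},$$
because $((K+2)^d-1)^2\ge(K+1)^2d^2>1+Kd$. By (5.2), such a point is not a minimizer.

Finally, $\sigma$ is interior to $J$. One point of level $0$ in this block has $F=\operatorname{dist}(\sigma,\operatorname{bd}J)^2\le\rho^2$, and every point of another block has a larger value. So all minimizers in $E$ belong to this block and have level $j-1$ or $j$. It follows that $t(y)\in J$ and $q(y)\in[q^{j-1},q^j]$. □

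**5.2. Constructing many tips.** Now let $m\ge2$ and $\eta=1/100$. Put $b_i=\frac12e_i+\frac18e_{i+1}\in\mathbb R^m$, with indices modulo $m$. Let $G$ be the union, over $z\in\mathbb Z^m$ and $i=1,\dots,m$, of the *bent edges* and *spurs*
$$[z,z+b_i]\cup[z+b_i,z+e_i]\qquad\text{and}\qquad[z,z+\tfrac12e].$$
This closed periodic set has two properties.

**(G1)** The point $z+\frac12e$ is at distance at least $3/8$ from every bent edge and every other spur.

Indeed, on a bent edge in direction $e_i$ the coordinate $i+1$ lies in $\mathbb Z+[0,\frac18]$. On the spur at $z'$, each coordinate $i$ lies in $z'_i+[0,\frac12]$. This is where $p\ge4$ is used.

**(G2)** There is $\kappa>0$, depending only on $m$, such that the closed $\kappa$-neighbourhood of $G$ contains no segment of length $1$.

To see this, note that a segment in $G$ is covered by pieces of $G$ parallel to it. The vectors $b_i$, $e_i-b_i$ and $\frac12e$ are pairwise nonparallel, so these pieces are integer translates of one piece of length $\frac12$. Projecting onto a coordinate that realizes this length shows that the segment has length at most $\frac12$. If (G2) failed, periodicity and compactness would give a segment of length $1$ in $G$.

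Let $n\in\mathbb N$. For $z\in\{0,\dots,n-1\}^m$, let $\gamma_z\subseteq G\cap[0,n]^m$ be a path that goes from $0$ to $z$ along bent edges in their positive directions and then follows the spur at $z$. Put
$$B=\frac{I+ee^T}{m+1},\qquad\text{so that}\quad B^{-1}=(m+1)I-ee^T.$$
The matrix $B$ maps $[0,1]^m$ into itself, and it maps $b_i$, $e_i-b_i$ and $\frac12e$ to strictly positive vectors. Thus $n^{-1}B\gamma_z$ is an increasing path.

Let $S$ be a nonempty subset of $S_n=\{1,\dots,n\}\times\{0,\dots,n-1\}^m$. For $(l,z)\in S$ choose pairwise disjoint closed intervals $J_{l,z}\subset((l-\eta)/n,\,l/n)$. Let $\mathcal P(S)$ be the upper image formed from the blocks $(n^{-1}B\gamma_z,J_{l,z})$. It belongs to a linear problem.

The affine map
$$\Phi(y)=\big(n\,t(y),\,nB^{-1}q(y)\big)\in\mathbb R^{1+m}$$
has Lipschitz constant at most $2mn$. By Lemma 5.1, the set $Z=\Phi(\mathcal P(S)_N)$ satisfies
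$$Z\subseteq\big([0,n]\times\{0\}\big)\cup\bigcup_{(l,z)\in S}[l-\eta,l]\times\gamma_z. \tag{5.3}$$

Call $T$ a *tip* of a set $Z$ if $Z$ has a point within $\eta$ of $T$, and every point of $Z$ at distance less than $1/3$ from $T$ is within $\eta$ of the ray $\{T-\theta(0,e):\theta\ge0\}$. Put $T_{l,z}=(l,z+\frac12e)$. Lemma 5.1, (5.3) and (G1) give
$$T_{l,z}\text{ is a tip of }Z\ \text{ if }(l,z)\in S,\qquad \operatorname{dist}(T_{l,z},Z)\ge\tfrac38\ \text{ if }(l,z)\in S_n\setminus S. \tag{5.4}$$

**Lemma 5.2.** *Let $T$ be a tip of $Z$, and let $W$ be a polyhedral set spanned by $\mathcal I$ with $d_H(W,Z)\le\eta$. Then $\mathcal I$ has a point within $6\eta$ of $T$.*

*Proof.* Let $D$ be the closed ball of radius $1/4$ about $T$, and let $\ell(x)$ be the last coordinate of $x$. Every $x\in W\cap D$ is within $2\eta$ of a point $T-\theta(0,e)$ with $\theta\ge0$. If also $\ell(x)\ge\ell(T)-2\eta$, then $\theta\le4\eta$ and $\|x-T\|\le6\eta$.

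The set $W$ has a point within $2\eta$ of $T$. Hence every maximizer of $\ell$ on $W\cap D$ is within $6\eta$ of $T$. Take such a maximizer and a polytope of $W$ containing it. The maximizer is interior to $D$, so it maximizes $\ell$ on the whole polytope. The face on which this maximum is attained is convex and does not meet $\operatorname{bd}D$. It therefore lies in $D$, and any of its vertices is the required point. □

**5.3. Lower bounds.** We first consider arbitrary polyhedral sets.

**Theorem 5.3.** *Let $p\ge4$. Then $N_p(\epsilon)\asymp\epsilon^{-(p-1)}$. For each small $\epsilon$, the lower bound is attained by a linear problem.*

*Proof.* The upper bound is in Proposition 2.1. Let $n$ be the largest integer with $2mn\epsilon\le\eta$, and let $\mathcal P=\mathcal P(S_n)$. If $W$ is spanned by $\mathcal I$ and $d_H(W,\mathcal P_N)\le\epsilon$, then $\Phi(W)$ is spanned by $\Phi(\mathcal I)$ and is within $\eta$ of $Z$. There are $n^{p-1}$ tips $T_{l,z}$, at mutual distances at least $1$. Lemma 5.2 gives $|\mathcal I|\ge n^{p-1}$. □

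Up to a logarithmic factor, one problem serves for all $\epsilon$.

**Corollary 5.4.** *For $p\ge4$ there is $\mathcal P\in\mathcal C_p$ with $N(\mathcal P,\epsilon)\ge c_p\epsilon^{-(p-1)}/\log^2(1/\epsilon)$ for all small $\epsilon$.*

*Proof.* For every large $k$, put $n=2^k$ and take the blocks $(l,z)\in S_n$ with
$$\left[\tfrac{l-1}n,\tfrac{l+1}n\right]\subset\left(\tfrac1{k+1},\tfrac1k\right).$$
There are at least $c_p2^{k(p-1)}/k^2$ of them. Let $\mathcal P^k$ be formed from the blocks of all scales up to $k$, and let $\mathcal P=\operatorname{cl}\bigcup_k\mathcal P^k\in\mathcal C_p$.

Every $y\in\mathcal P_N$ is a limit of points of the sets $\mathcal P^k_N$. Indeed, take $y^k\in\mathcal P^k$ with $y^k\to y$, and $v^k\in\mathcal P^k_N$ with $v^k\leqq y^k$. Every limit point of the bounded sequence $v^k$ lies in $\mathcal P$ below $y$, and so equals $y$. Conversely, each point of a block is nondominated in $\mathcal P$, by the proof of Lemma 5.1(1), because its value of $t$ is isolated.

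Hence, for the map $\Phi$ of scale $k$, all chosen points $T_{l,z}$ of that scale are tips of $\Phi(\mathcal P_N)$. Apply Lemma 5.2 with the largest $k$ such that $2m2^k\epsilon\le\eta$. □

In an inner approximation the faces cannot be chosen freely. The next theorem shows that this costs at least another factor $1/\epsilon$.

**Theorem 5.5.** *Let $p\ge4$. For each small $\epsilon$ there is a linear problem with $\mathcal P\in\mathcal C_p$ and $N^i(\mathcal P,\epsilon)\ge c_p\epsilon^{-p}$.*

*Proof.* Let $n$ be the largest even integer with $2mn\epsilon\le\min(\eta,\kappa)$. Pair each $(l,z)\in S_n$ having $z_1<n/2$ with $(l,z+\frac n2e_1)$. There are $n^{p-1}/2$ pairs. For a sufficiently small $\Delta>0$, we can place the two intervals $J_{l,z}$ of each pair in an interval $U$ of length $\Delta$, so that the enlarged intervals $U^*=U+[-2\Delta,2\Delta]$ of different pairs are disjoint. Let $\mathcal P=\mathcal P(S_n)$ with this choice.

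Suppose that $\mathcal I\subseteq\mathcal P_N$ is finite and $d_H(\mathcal P^i_N,\mathcal P_N)\le\epsilon$. We show that, for each pair, at least $n/2$ points $x\in\mathcal I$ have $t(x)\in U^*$. This gives $|\mathcal I|\ge n^p/4$.

By Lemma 5.2, there are $y,y'\in\mathcal I$ whose images under $\Phi$ are within $6\eta$ of the two tips of the pair. By (G1), the blocks assigned to $y$ and $y'$ by Lemma 5.1(2) are the two blocks of the pair. Hence $y$ and $y'$ minimize forms $F_{\sigma,\mu}$ and $F_{\sigma',\mu'}$ with
$$t(y),\,t(y'),\,\sigma,\,\sigma'\in U,\qquad F_{\sigma,\mu}(y)\le\Delta^2,\qquad F_{\sigma',\mu'}(y')\le\Delta^2.$$

Let $\mu''>0$ be the componentwise minimum of $\mu$ and $\mu'$. Move the weights along the polygonal path
$$(\sigma,\mu)\to(\sigma,\mu'')\to(\sigma',\mu'')\to(\sigma',\mu').$$
By (5.1), $F(y)\le2\Delta^2$ on the first two legs and $F(y')\le2\Delta^2$ on the last. All three terms in the second line of (5.1) are nonnegative on $\mathcal I$. So every $x\in\mathcal I$ that minimizes $F$ over $\mathcal I$ somewhere on the path has $t(x)\in U^*$.

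For each $x\in\mathcal I$, the set of weights on the path for which $x$ is a minimizer is closed. These finitely many sets cover the path, which is connected. Therefore there are distinct points $y=x^0,x^1,\dots,x^r=y'$ of $\mathcal I$ such that any two consecutive ones are minimizers for a common weight on the path. The weights are strictly positive, so $[x^{j-1},x^j]\subseteq\mathcal P^i_N$.

Let $\Psi=nB^{-1}q(\cdot)$. By (5.3), $\Psi(\mathcal P_N)\subseteq G$. Hence $\Psi$ maps each segment $[x^{j-1},x^j]$ into the $\kappa$-neighbourhood of $G$, and its image has length less than $1$ by (G2). Since $\|\Psi(y)-\Psi(y')\|\ge n/2-12\eta$, we get $r\ge n/2$. □

## 6. Metric entropy

In this section, we allow arbitrary descriptions. By (F1), an upper image in $\mathcal C_p$ can be described within $\epsilon$ by $O(\epsilon^{-(p-1)/2})$ bits. For its nondominated set, this order suffices only in BOPs.

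**Theorem 6.1.** *We have*
$$H_2(\epsilon)\asymp\epsilon^{-1/2},\qquad H_3(\epsilon)\asymp\epsilon^{-1}\log(1/\epsilon),\qquad H_p(\epsilon)\asymp\epsilon^{-(p-1)}\quad(p\ge4).$$

*Proof.* For each lower bound we give a family of nondominated sets depending on $n$, and take $n$ as large as possible subject to the stated separation exceeding $2\epsilon$.

*Case $p=2$.* Suppose that $d_H(\mathcal P,\mathcal P')\le\delta$ and that the values of $s$ at corresponding ends of the two nondominated arcs differ by at most $\delta$. By Section 3 and (2.1), $d_H(\mathcal P_N,\mathcal P'_N)\le2\delta$. Thus (F1) gives the upper bound.

For the lower bound, take the convex hulls of the nonempty subsets of $\{c(j/n):0<j<n\}$. Suppose that $c(\sigma)$ belongs to one subset and not to another. The $1$-Lipschitz form (5.1), without the term in $\mu$, vanishes at $c(\sigma)$ and is at least $n^{-2}$ on the second hull. We obtain $2^{n-1}-1$ nondominated sets at mutual distances at least $n^{-2}$.

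*Case $p=3$.* By Theorem 4.4, $\mathcal P_N$ is within $\epsilon/2$ of a union of faces, of dimension at most two, of a polytope in $[0,1]^3$ with $O(1/\epsilon)$ vertices. By Euler's formula, this is a union of $O(1/\epsilon)$ triangles, possibly degenerate. Round their vertices to an $\epsilon/2$-grid. Each triangle is then described by $O(\log(1/\epsilon))$ bits.

For the lower bound, apply Lemma 5.1 with $m=1$. For $l=1,\dots,n$, take an interval in $((l-\eta)/n,l/n)$ and the path $[0,h_l]$, where $h_l\in\{1/n,2/n,\dots,1\}$. Suppose that two choices have $h_l>h'_l$. A point of height $h_l$ in the $l$-th block of the first choice differs from every nondominated point of the second by at least $1/n$ in $q$ or by at least $(1-\eta)/n$ in $t$. We obtain $n^n$ sets at mutual distances at least $(1-\eta)/n$.

*Case $p\ge4$.* The upper bound is in Proposition 2.1. By (5.4), the $2^{n^{p-1}}-1$ sets $\mathcal P(S)_N$ are at mutual distances at least $(3/8-\eta)/(2mn)$. □

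By Proposition 2.1, for $p\ge4$ this is also the order of the entropy of all nondominated sets in the unit cube, without any convexity assumption.

## 7. An example

We close with a triobjective problem for which the lexicographic minima do not repair the output of [18, Algorithm 2].

**Example 7.1.** Let $0<\beta<1/4$ and consider
$$\min\ f(x)=x\quad\text{s.t. } x\in\operatorname{conv}\{e_1,e_2,a\},\qquad a=(\tfrac12-\beta,\tfrac12-\beta,1).$$
The triangle lies in the plane $y_1+y_2+2\beta y_3=1$, so all its points are nondominated.

Run the algorithm with the upper bound $\hat p=2e$ and any approximation error $\epsilon<2/5$. It starts at $z^{ideal}=0$, finds $y^0=e/(2+2\beta)$ in the relative interior of the triangle, and cuts with the plane above. The new vertices are $e_1$, $e_2$ and $e_3/(2\beta)$. The first two belong to $\mathcal P$, and the third is skipped because its last coordinate exceeds $\hat p_3$. The algorithm stops with $\mathcal I=\{y^0,e_1,e_2\}$.

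This set consists of nondominated points and contains every lexicographic minimum. Moreover, $d_H(\mathcal P^i,\mathcal P)\le\beta$. However, $\mathcal P^i_N\subseteq\{y:y_3<1/2\}$, so $d_H(\mathcal P^i_N,\mathcal P_N)>1/2$ however small $\beta$ and $\epsilon$ are. The missing point $a$ is the highest point of the rim $R_3(\mathcal P)=[e_2,a]\cup[a,e_1]$. It is a point of the kind selected as $r(s_J)$ in Theorem 4.4, and adding it gives $\mathcal P^i_N=\mathcal P_N$.
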